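\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sample Complexity of Linear Contextual MDPs without a Model Class:\\ A Phase Transition at the Donsker Threshold}
\author{Claude}
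\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Markov decision processes (MDPs) can be learned without a model of the next state. For linear contextual MDPs (CMDPs) whose weights depend on the context in a general way, existing guarantees need a class of transition models. We characterize what is possible without one. We assume only that the weights which predict any fixed bounded function of the next state lie, as functions of the context, in a known and otherwise arbitrary class. Our algorithm needs no reachability assumption. Its average sub-optimality gap after $N$ episodes is at most Dudley's entropy integral of the class up to scale $N^{-1/2}$, times a polynomial in the dimension $d$, the horizon and $\log N$. This gives $\sqrt N$ regret for every parametric class. For entropy of order $u^{-p}$ with $p<2$ it gives sample complexity $\epsilon^{-4/(2-p)}$, and we prove that this exponent is optimal. For $p\ge2$, where contextual bandits remain easy, the sample complexity is finite but $2^{\Omega(\sqrt d)}$ with a common representation, and infinite with a context-varying one. The main tool is a geometric theorem: all zonoids inside a set of small entropy are approximated by one short list of low-dimensional subspaces.
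\end{abstract}

\section{Introduction}

A contextual Markov decision process (CMDP) is a family of MDPs indexed by a context, such as a user or a patient, which is revealed at the start of each episode \cite{hallak}. A context may never appear twice, so the agent must generalize across contexts while it explores within each of them.

Deng, Cheng, Zou and Liang \cite{deng} studied this problem for large state spaces. They wrote the transition kernel as an inner product of a known representation and unknown weights, in two ways.
\begin{itemize}
\item In Model I, the context enters only through the representation.
\item In Model II, the context enters only through the weights.
\end{itemize}
Their algorithms select the transition weights from a finite model class. For Model II they also require every policy to reach every state.

Much of the appeal of linear MDPs \cite{jin}, however, is that no model class is needed. The agent only predicts expectations of functions of the next state, and the law of that state can be arbitrarily complicated. It was observed in \cite{deng} that such model-free methods do not extend directly to context-varying transitions. This leaves a basic question: \emph{is a linear CMDP learnable whenever its one-step predictions are?}

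We answer it in a model that contains both Models I and II. We assume that the weights of all one-step predictions lie in a known class $\Theta$ of functions of the context. The answer depends on the entropy $\cE(u)$ of $\Theta$, as Table~\ref{tab} shows. It changes at $\cE(u)\asymp u^{-2}$, the boundary of the uniform entropy condition for Donsker classes \cite{vdv}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Entropy $\cE(u)$ & Contextual bandit (known) & Common representation & Varying representation\\
\midrule
$D\log(1+L/u)$ & $D/\epsilon^2$ & $D/\epsilon^2$ & $D/\epsilon^2$\\
$(L/u)^p$, $p<2$ & $\epsilon^{-(2+p)}$ & $\epsilon^{-4/(2-p)}$, tight & $\epsilon^{-4/(2-p)}$, tight\\
$(L/u)^p$, $p\ge2$ & $\epsilon^{-(2+p)}$ & finite, but $2^{\Omega(\sqrt d)}$ & infinite\\
\bottomrule
\end{tabular}
\caption{Worst-case sample complexity, up to logarithms and polynomial factors in the other parameters. The last two columns are Theorems~\ref{thm:up}--\ref{thm:common}.}\label{tab}
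\end{table}

Our contributions are as follows.

\textbf{Representations from entropy alone.} The context persists through the episode, so value functions are not fixed functions of the next state, and their backups need not lie in $\Theta$. We show that a class of small entropy nevertheless yields a short list of linear spaces, one of which approximates the whole transition kernel (Proposition~\ref{prop:list}). No convexity, smoothness or eluder dimension is assumed.

\textbf{Model-free algorithm.} We reduce exploration in linear CMDPs to polynomially many backups, each of which has to be accurate only on average over contexts. The algorithm keeps the squared-norm bonus of \cite{deng}, but gives each context its own covariance matrix and learns that matrix by regression.

\textbf{Matching bounds.} The average sub-optimality gap is $\widetilde O\big(d^3H^5\int_0^{1/\sqrt N}\sqrt{1+\cE(u)}\,du\big)$, whatever the numbers of states, actions and contexts (Theorem~\ref{thm:up}). The resulting exponent is optimal for every $p<2$, already at horizon two (Theorem~\ref{thm:low}). For $p\ge2$ no polynomial bound exists, and a common representation makes the difference between finite and infinite sample complexity (Theorems~\ref{thm:low} and~\ref{thm:common}).

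\section{Related Work}

\textbf{Contextual MDPs.} For tabular CMDPs with finite model classes, the reachability assumption of \cite{levy23} was removed in \cite{qian,levy26a}. Levy et al.\ \cite{levy26b} recently determined the regret due to unknown dynamics. Foster et al.\ \cite{foster} reduce contextual problems to online estimation of a model. Recent results without contexts include \cite{hu} for linear MDPs and \cite{huang26} for low-rank MDPs. Like \cite{deng}, all of these pay for estimating a transition model. Under our assumption, the transition models cannot in general be estimated from a bounded number of samples.

\textbf{Model-free learning.} Closure under backups of all bounded functions holds in linear MDPs \cite{jin}. Wang et al.\ \cite{wang} assume it for general classes, together with bounded eluder dimension. Amani et al.\ \cite{amani} rerun least-squares value iteration for each context when only the rewards vary. Model-free representation learning \cite{modi,mhammedi} needs a low-rank kernel. Appending the context to the state does not bring our problem within these results, since it destroys both the closure and the low rank. Sun et al.\ \cite{sun} separate model-based from model-free learning by restricting what the algorithm observes. Our lower bounds hold for all algorithms.

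\textbf{Contextual bandits.} Contextual bandits with finitely many actions reduce to offline regression \cite{falcon,xu}. With the estimator of \cite{rst}, the reduction of \cite{falcon} gives sample complexity $\epsilon^{-(2+p)}$ for every $p$.

\textbf{Borrowed techniques.} Bonuses built from the policies that a context would have received come from \cite{xu,levy23}. The squared bonus and its per-context error budget follow \cite{deng}; see also \cite{levy26b}. We stop at unknown pairs as in \cite{rmax}, weight policies by inverse gaps as in \cite{abe,falcon}, and estimate feature covariances by policy evaluation as in \cite{huang22}. The leave-one-out argument is in the style of \cite{forster}. Cohen et al.\ \cite{cohen} combined the Johnson--Lindenstrauss lemma with Kirszbraun's theorem to parametrize a set of small entropy by Lipschitz maps. Our geometric contribution is that the tangent spaces of this parametrization capture every zonoid in the set.

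\section{Preliminaries and Problem Formulation}

\textbf{Notation.} Let $[H]=\{1,\dots,H\}$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. The map $\clip_I$ is the projection onto an interval $I$. The letter $C$ denotes absolute constants that may change from line to line. Ties are broken by fixed rules.

\subsection{Contextual MDPs}

The context space $\cW$ and the state space $\cS$ are countable, which avoids questions of measurability. There are $K<\infty$ actions. In each episode a context $w$ is drawn independently from an unknown distribution $q$ and revealed, and the agent starts at a fixed state $s_1$. At step $h\in[H]$ it takes an action $a_h$, observes a reward in $[0,1]$ with conditional mean $r_h(s_h,a_h,w)$, and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h,w)$.

Let $V_w^\pi$ be the expected total reward of a policy $\pi$ in context $w$, and let $\gap_w(\pi)=\max_{\pi'}V_w^{\pi'}-V_w^\pi$. Policies may depend on the context. If $\pi_t$ is the policy \emph{executed} in episode $t$, the average sub-optimality gap is
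\[
\mathrm{Gap}(N)=\frac1N\sum_{t=1}^N\E\big[\gap_{w_t}(\pi_t)\big].
\]
Thus $N\cdot\mathrm{Gap}(N)$ is the expected regret.

\subsection{Linear CMDPs without a Model Class}

\begin{definition}[Linear CMDP]
There are known features $\phi_h(s,a,w)\in\R^d$ of norm at most $1$, and unknown weights $\mu_h,\eta_h$ with $\sum_{s'}\|\mu_h(s',w)\|<\infty$, such that
\[
P_h(s'|s,a,w)=\ip{\phi_h(s,a,w),\mu_h(s',w)},\qquad r_h(s,a,w)=\ip{\phi_h(s,a,w),\eta_h(w)}.
\]
The representation is \emph{common} if $\phi_h$ does not depend on $w$.
\end{definition}

Model II of \cite{deng} is the case of a common representation, and Model I is the case where $\mu_h,\eta_h$ do not depend on $w$. Separate reward features can be concatenated with $\phi_h$.

\begin{assumption}\label{ass}
The agent knows a class $\Theta$ of functions $\theta:\cW\to\R^d$ with $\|\theta(w)\|\le B$, where $B\ge1$, such that for all $h\in[H]$, $c\in[-1,1]$ and $g:\cS\to[-1,1]$,
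\[
c\,\eta_h(\cdot)+\sum_{s'}g(s')\mu_h(s',\cdot)\in\Theta .
\]
\end{assumption}

The test function $g$ does not depend on the context. Let $\cE(u)$ be the supremum, over finitely supported distributions $Q$ on $\cW$, of the logarithm of the $u$-covering number of $\Theta$ in the norm $\|\theta\|_Q^2=\E_{w\sim Q}\|\theta(w)\|^2$. Dudley's entropy integral is
\[
\cI(\delta)=\int_0^\delta\sqrt{1+\cE(u)}\,du .
\]
Since $\cE$ is nonincreasing, $\cI(\delta)\ge\delta\sqrt{1+\cE(\delta)}$, and $\cI(\delta)/\delta$ is nonincreasing.

For Model I, Assumption~\ref{ass} is the usual normalization, with $\Theta$ a ball of constant functions. Another example is an unknown context embedding $\psi$, taken from a finite class $\Psi$ of maps into the unit ball of $\R^k$, in which $\mu_h(s',w)$ and $\eta_h(w)$ are linear. Under the same kind of normalization, $\cE(u)\le\log|\Psi|+dk\log(1+2B/u)$, however the coefficients depend on $s'$. Neural networks with $D$ bounded parameters, on which they depend in a Lipschitz way, have $\cE(u)\le D\log(1+L/u)$. Sobolev balls of smoothness $\sigma>k/2$ on $[0,1]^k$ have exponent $p=k/\sigma$.

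\section{Below the Threshold: A Model-Free Algorithm}

\textbf{Technical Challenge:} Dynamic programming needs backups of functions $G:\cS\times\cW\to[-1,1]$ that depend on the context. Their weights are
\begin{equation}\label{eq:target}
\theta_h^{c,G}(w)=c\,\eta_h(w)+\sum_{s'}G(s',w)\mu_h(s',w).
\end{equation}
This function agrees with a different member of $\Theta$ at each $w$, and it can be arbitrarily complex even in Model I. One could freeze $g=G(\cdot,w)$ and regress over $\Theta$. That estimate is accurate at a typical context, but we need it at the one context that defined $g$. A second difficulty is that errors are small only on average over $w$, so the agent has no confidence radius at any given context.

\subsection{Algorithm}

\textbf{Candidate representations.} For a countable family $(m_s)$ in a Euclidean space with $\sum_s\|m_s\|<\infty$, the set $\{\sum_sg_sm_s:|g_s|\le1\}$ is its \emph{zonoid}. Assumption~\ref{ass} says that $\Theta$ contains the zonoid of $\eta_h$ and the functions $\mu_h(s',\cdot)$.

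\begin{proposition}[Subspace list]\label{prop:list}
Let $F$ be a subset of a finite-dimensional Euclidean space, with $u$-covering numbers at most $e^{\cE(u)}$. Let $\delta>0$ satisfy $\cI(\delta)<\infty$, let $D=1+\cE(\delta)$, and let $t\ge1$ be an integer. There is a list $\cL$ of at most $\exp(CtD\log(2D))$ subspaces, each of dimension at most $CtD$, with the following property. For every family $(m_s)$ whose zonoid lies in $F$, some $U\in\cL$ satisfies
\[
\sum_s\dist(m_s,U)\le C\,\cI(\delta)+2^{-t}\sum_s\|m_s\|.
\]
\end{proposition}

The error is summed over $s$, so it controls all test functions at once. The length of the list also matters. Naming a subspace by $D$ points of a net takes about $D^2$ bits, whereas here $\widetilde O(D)$ bits suffice. This saving gives the optimal exponent.

\textbf{Estimation of backups.} The exploration scheme uses the data only through the following primitive.

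\begin{definition}[Backup oracle]\label{def:oracle}
An $(m,\zeta,R)$-oracle receives $h$, $c\in[-1,1]$ and $G:\cS\times\cW\to[-1,1]$, and then $m$ independent episodes of an arbitrary context-dependent mixture of policies. It returns $\hat\theta:\cW\to\R^d$ such that $\Delta=\hat\theta-\theta_h^{c,G}$ satisfies
\[
\sup_w\|\Delta(w)\|\le R,\qquad \E\min\{1,\ip{\phi_h(s_h,a_h,w),\Delta(w)}^2\}\le\zeta .
\]
The expectation is over the data and a fresh episode of the same mixture.
\end{definition}

Our oracle uses $m=3n$ episodes. Let $(w_i,\phi_i,r_i,s_i')$ be the context, feature, reward and next state at step $h$ of episode $i$. The value $\hat\theta(w)$ is computed as follows.
\begin{enumerate}
\item Overwrite $w_{3n}$ by $w$, and let $Q$ be the empirical distribution of $w_1,\dots,w_{3n}$. Let $\cL$ be the list of Proposition~\ref{prop:list} for $\Theta\subset L^2(Q;\R^d)$, with $\delta=n^{-1/2}$ and $t=\lceil\log_2(3dBn^2)\rceil$. One list is fixed in advance for each $Q$.
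\item For $U\in\cL$ and $i>n$, run ridge regression with the test function frozen at $w_i$:
\[
\theta_{U,i}=\argmin_{\theta\in U}\sum_{k=1}^n\big(\ip{\phi_k,\theta(w_k)}-cr_k-G(s_k',w_i)\big)^2+\lambda_0\|\theta\|_Q^2,\qquad\lambda_0=(3dBn)^{-2}.
\]
\item Let $\hat f_{U,i}=\clip_{[-3,3]}\ip{\phi_i,\theta_{U,i}(w_i)}$. Choose $\hat U\in\cL$ to minimize $\sum_{i=n+1}^{2n}(\hat f_{U,i}-cr_i-G(s_i',w_i))^2$, and return $\hat\theta(w)=\theta_{\hat U,3n}(w)$.
\end{enumerate}

\begin{proposition}[Regression guarantee]\label{prop:reg}
Under Assumption~\ref{ass}, for $n\ge2$, this is a $(3n,\zeta_n,R_n)$-oracle with $\zeta_n=C\log^2(2dBn)\,\cI(n^{-1/2})^2$ and $R_n=12dBn^2$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:reg}.

\textbf{Design of bonus terms.} The algorithm runs in epochs. An epoch with an $(m,\zeta,R)$-oracle has $J$ stages and uses the parameters
\begin{equation}\label{eq:par}
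J=\lceil81dH\log(3+3R^2/\zeta)\rceil+1,\qquad\gamma=d(HJ)^{3/2}\sqrt\zeta,\qquad\lambda=\frac{J\zeta}{\gamma R^2}.
\end{equation}
Stage $j$ has matrices $\Sigma_h^j(w)$, starting from $\Sigma_h^1(w)=\lambda I_d$. Suppressing the arguments $(s,a,w)$, define
\[
v_h^j=\frac{(\Sigma_h^j)^{-1/2}\phi_h}{\max\{1,\|\phi_h\|_{(\Sigma_h^j)^{-1}}\}},\qquad b_h^j=\|v_h^j\|^2=\min\big\{1,\|\phi_h\|^2_{(\Sigma_h^j)^{-1}}\big\}.
\]

\textbf{Planning and evaluation.} A \emph{task} consists of $c\in\{0,1\}$, known payoffs $f_h(s,a,w)$, known continuation indicators $\chi_h(s,a,w)\in\{0,1\}$, and an interval $I$. Put $L_I=\max_{x\in I}|x|$. Starting from $\hat V_{H+1}=0$, the agent calls the oracle on $(h,c/L_I,\hat V_{h+1}/L_I)$ to obtain $\hat\theta_h$, and sets
\[
\hat Q_h=\clip_I\big(f_h+\chi_hL_I\ip{\phi_h,\hat\theta_h}\big),\qquad\hat V_h(s,w)=\hat Q_h(s,\hat\pi_h(s,w),w).
\]
Here $\hat\pi$ is either a given policy or the greedy policy of $\hat Q$. The \emph{fitted value} is $\hat V_1(s_1,w)$. Stage $j$ has three types of task.
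\begin{itemize}
\item[(a)] \emph{Optimistic planning:} $c=1$, $f_h=8Hb_h^j$, $\chi_h=\mathbf1\{b_h^j<1\}$ and $I=[0,9H^2]$. The greedy policy is $\pi^j$.
\item[(b)] \emph{Gap estimation:} $c=1$, $f_h=0$, $\chi_h=1$ and $I=[0,H]$. This task is run once greedily, which gives a policy $\bar\pi^j$, and once with $\pi^j$. Let $\hat g^j(w)$ be the positive part of the first fitted value minus the second.
\item[(c)] \emph{Covariance estimation:} for each $t\in[H]$ and $k,l\in[d]$, take $c=0$, $f_h=\mathbf1\{h=t\}(v_h^j)_k(v_h^j)_l$, $\chi_h=\mathbf1\{b_h^j<1\}$, $I=[-1,1]$ and the policy $\pi^j$. For each $t$ the fitted values form a $d\times d$ matrix. Let $\hat M_t^j(w)$ be its Frobenius projection onto the positive semidefinite cone.
\end{itemize}

\textbf{Exploration.} At each context, the stage ends with the update
\begin{equation}\label{eq:update}
\beta^j=\gamma+\sum_{h}\tr\hat M_h^j+\frac{\hat g^j}H,\qquad\Sigma_h^{j+1}=(\Sigma_h^j)^{1/2}\Big(I_d+\frac{\hat M_h^j}{\beta^j}\Big)(\Sigma_h^j)^{1/2}.
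\end{equation}
Later stages play $\pi^j$ with probability inversely proportional to $\beta^j(w)$. All functions of $w$ are evaluated on demand from the stored data.

\begin{algorithm}[h]
\caption{Linear CMDPs without a model class}\label{alg}
\begin{algorithmic}[1]
\State Let $\pi^0$ be any policy.
\For{epochs $n=2,4,8,\dots$}
\State Take the oracle of Proposition~\ref{prop:reg} and the parameters \eqref{eq:par}. Set $\Sigma_h^1=\lambda I_d$.
\For{$j=1,\dots,J$}
\State Let $\rho^j$ play $\pi^i$ with probability $\gamma/(J\beta^i(w))$ for each $1\le i<j$, and $\pi^0$ otherwise.
\State Run task (a), with a fresh batch of $m$ episodes of $\rho^j$ for each $h=H,\dots,1$.
\State Run all tasks (b) and (c) in parallel, sharing a fresh batch of $\rho^j$ for each $h=H,\dots,1$.
\State Apply the update \eqref{eq:update}.
\EndFor
\State Set $\pi^0=\bar\pi^J$, the output of the epoch.
\EndFor
\end{algorithmic}
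\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:up}
Consider a linear CMDP under Assumption~\ref{ass}, with $\cI(1)<\infty$. For every $N\ge2$, Algorithm~\ref{alg} satisfies
\[
\mathrm{Gap}(N)\le Cd^3H^5\log^4(2dBN)\int_0^{1/\sqrt N}\sqrt{1+\cE(u)}\,du .
\]
In particular, let $D,L\ge1$. If $\cE(u)\le D\log(1+L/u)$, then $\widetilde O(d^6H^{10}D/\epsilon^2)$ episodes suffice for an average gap of $\epsilon$. If $\cE(u)\le(L/u)^p$ for a fixed $p<2$, then $\widetilde O\big((d^3H^5L^{p/2}/\epsilon)^{4/(2-p)}\big)$ episodes suffice.
\end{theorem}

The proof is in Appendix~\ref{app:up}. At each context it uses a stopping time that the agent never observes. Until that stage, the matrices $\Sigma_h^j(w)$ are reliable and their determinants grow. From that stage on, the data already suffice to estimate every gap, and the term $\hat g^j$ limits the probability of playing a bad policy.

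\begin{remark}[Finite model classes]
Assumption~\ref{ass} neither implies nor follows from the assumption in \cite{deng} that $\mu_h\in\Psi_2$ and $\eta_h\in\Psi_3$ for finite classes. Our exploration scheme covers that case too. The target \eqref{eq:target} then lies in a known finite class, so least squares is a backup oracle with $\zeta=C\log(2|\Psi_2||\Psi_3|)/m$ (Lemma~\ref{lem:ls}). The same proof gives $\mathrm{Gap}(N)=\widetilde O\big(d^3H^5\sqrt{\log(2|\Psi_2||\Psi_3|)/N}\big)$. Compared with \cite[Theorem 2]{deng}, this has higher powers of $d$ and $H$. It has no reachability assumption and no factor $K$, and it charges for exploratory actions.
\end{remark}

\section{Lower Bounds and the Role of the Representation}

\textbf{Technical Challenge:} A hard instance must hide many bits in the dynamics while every fixed test function sees few of them. With a common representation there is a further constraint. The context affects a value function only through $d$ numbers, yet different contexts need nearly orthogonal value functions.

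\subsection{Hard Instances}\label{sec:hard}

Fix an integer $\ell\ge1$ and $\kappa\in(0,1/8]$. Let $H=2$, and let $q$ be uniform on $\cW=\{0,1\}^\ell\setminus\{0\}$. The states at step two are the points $x\in\{0,1\}^\ell$. Actions are integers. The unknown parameter is a sign vector $\sigma\in\{\pm1\}^\cW$. The first step has zero reward and
\begin{equation}\label{eq:hard}
P_1(x|s_1,a,w)=2^{-\ell}\big(1+\kappa\sigma_w(-1)^{a+x\cdot w}\big).
\end{equation}
The second step leads to a terminal state. Its reward is deterministic and has two versions:
\begin{align*}
\text{(i)}\quad&r_2(x,a,w)=\tfrac12\big(1+(-1)^{x\cdot w}\big),&&\text{with actions }\{0,1\};\\
\text{(ii)}\quad&r_2(x,a,w)=1-(x\cdot w-2a)^2/(4\ell^2),&&\text{with actions }\{0,\dots,\ell\}.
\end{align*}
In both versions, context $w$ prefers states with $x\cdot w$ even, so the agent must learn $\sigma_w$. By Parseval's identity, a fixed test function is noticeably correlated with only a few of these parities.

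\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:low}
Let $p>0$, $N\ge2$ and $\varepsilon_N=N^{-\max\{2-p,0\}/4}$. In each case below there is a family of linear CMDPs with $H=2$ that share their features and satisfy Assumption~\ref{ass} with one class $\Theta$. This class has $B=4\sqrt d$ and $\cE(u)\le(C_p\sqrt d/u)^p$, where $C_p$ depends only on $p$. Every algorithm has the stated gap on some member of the family.
\begin{itemize}
\item[(i)] With a context-varying representation and $d=K=2$: $\mathrm{Gap}(N)\ge\varepsilon_N/32$.
\item[(ii)] With a common representation and $K\le d\le C\log^2N$: $\mathrm{Gap}(N)\ge\varepsilon_N/(128d)$.
\end{itemize}
The same bounds hold for the expected gap of a policy returned after $N$ episodes.
\end{theorem}

For $p<2$, it follows that no bound polynomial in $d,H,K,B,L$ can improve the exponent in Theorem~\ref{thm:up}. Since $4/(2-p)>2+p$, one context-varying transition makes the problem strictly harder than a contextual bandit. For $p\ge2$, no number of episodes guarantees a gap below $1/32$ in case (i). In case (ii), a gap below $1/(128d)$ takes $2^{\Omega(\sqrt d)}$ episodes. The next theorem shows that the difference between the two cases is real.

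\begin{theorem}\label{thm:common}
Suppose that the representation is common and that Assumption~\ref{ass} holds with $\cE(u)\le(L/u)^p$, for any $p>0$ and $L\ge1$. For $\epsilon\in(0,1/2)$, a policy with expected gap at most $\epsilon$ can be learned from $\exp\big(C(1+p)d^4H^3\log^2(dHBL/\epsilon)\big)$ episodes.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:low}. A comparison of upper bounds in \cite{deng} suggested that context-varying representations are the more sample-efficient ones. When the complexity of the weights is held fixed, the two kinds have the same exponent below the threshold, and the common representation is strictly better at and above it.

\section{Conclusion}

Linear CMDPs can be learned with polynomially many episodes from one-step predictions alone when the entropy exponent of those predictions is below two, and in general not otherwise. Below the threshold the optimal exponent of $1/\epsilon$ is $4/(2-p)$. These results are statistical. The subspace list is exponentially long, the powers of $d$ and $H$ are not optimized, and the lower bounds are worst-case over classes of a given entropy. A computationally efficient backup oracle for nonconvex classes remains open.

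\appendix

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

We first analyze one epoch with an arbitrary $(m,\zeta,R)$-oracle, and then sum over epochs.

\subsection{Supporting Lemmas}

Lemmas~\ref{lem:fit}--\ref{lem:context} are deterministic. Fix the data of the epoch and a context $w$, and drop $w$ from the notation. Policies are deterministic and Markov, and $V^*=\max_\pi V^\pi$.

Let $\tau_i$ be the first step with $b_h^i(s_h,a_h)=1$, or $\infty$ if there is none. Define
\[
U_i(\pi)=\E^\pi\sum_{h\le\min\{\tau_i,H\}}b_h^i(s_h,a_h),\qquad u_i=U_i(\pi^i).
\]
Note that $\mathbb P^\pi(\tau_i\le H)\le U_i(\pi)$. An oracle call at stage $j$ and step $h$ has an error vector $\Delta\in\R^d$ at our context. For this call put
\[
\ell_i(\Delta)=\frac1{\beta^i}\E^{\pi^i}\min\{1,\ip{\phi_h,\Delta}^2\},\qquad\alpha(\Delta)=3\Big(\lambda R^2+\sum_{i<j}\ell_i(\Delta)\Big).
\]
Let $\alpha_j$ be the sum of $\alpha(\Delta)$ over the calls of stage $j$, and set
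\[
\alpha=\sum_{j=1}^J\alpha_j,\qquad A=\gamma+21HJ\alpha .
\]
Call stage $i$ \emph{valid} if every call at every stage $j\ge i$ satisfies $\|\Delta\|^2_{\Sigma_h^i}\le\alpha(\Delta)$, where $h$ is the step of that call.

For a task and a policy $\pi$, define the exact values by $W_{H+1}^\pi=0$,
\[
Q_h^\pi=f_h+\chi_h(cr_h+P_hW_{h+1}^\pi),\qquad W_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).
\]
Write $W^\pi=W_1^\pi(s_1)$. In all three types of task, $Q_h^\pi$ takes values in $I$.

\begin{lemma}\label{lem:fit}
Let stage $i$ be valid. Consider a task of type (a) or (c) at stage $i$, or of type (b) at a stage $j\ge i$. Let $x$ be the sum of $\alpha(\Delta)$ over its $H$ calls, and put
\[
\mathrm{err}(\pi)=L_I\sqrt{xU_i(\pi)}+HU_i(\pi)\mathbf1\{\text{type (b)}\}.
\]
Then $|\hat V_1(s_1)-W^{\hat\pi}|\le\mathrm{err}(\hat\pi)$. If $\hat\pi$ is greedy, then also $\hat V_1(s_1)\ge W^\pi-\mathrm{err}(\pi)$ for every $\pi$.
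\end{lemma}
\begin{proof}
Suppose that $\pi=\hat\pi$ or that $\hat\pi$ is greedy. Then $\hat V_h(s)\ge\hat Q_h(s,\pi_h(s))$. Let $e_h(s)$ be the positive part of $(Q_h^\pi-\hat Q_h)(s,\pi_h(s))$, so that $W_h^\pi-\hat V_h\le e_h$. Since $Q_h^\pi\in I$, clipping does not increase this positive part. Hence, along $\pi$,
\[
e_h\le L_I|\ip{\phi_h,\Delta_h}|+P_he_{h+1}.
\]
At step $\tau_i$ we have $e_h\le H$ for type (b). For types (a) and (c) we have $e_h=0$ there, because $\chi_h=0$. Before $\tau_i$, validity gives $|\ip{\phi_h,\Delta_h}|\le\sqrt{b_h^i\,\alpha(\Delta_h)}$. Unrolling up to $\tau_i$ and applying Cauchy--Schwarz yields $e_1(s_1)\le\mathrm{err}(\pi)$. For $\pi=\hat\pi$, the same argument applies to $\hat Q_h-Q_h^\pi$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let stage $i$ be valid and put $y_i=9Hu_i+2HA$. Then $\gap(\pi^i)\le y_i$, and for every $j\ge i$,
\[
\gap(\bar\pi^j)\le3y_i,\qquad\tfrac23\gap(\pi^j)-2y_i\le\hat g^j\le\tfrac43\gap(\pi^j)+2y_i .
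\]
\end{lemma}
\begin{proof}
In task (a) of stage $i$, stopping loses reward at most $H\,\mathbb P^\pi(\tau_i\le H)$. Therefore
\[
V^\pi+7HU_i(\pi)\le W^\pi\le V^\pi+8HU_i(\pi).
\]
Since $J\ge H$, the error in this task is at most
\[
9H^2\sqrt{\alpha U_i(\pi)}\le HU_i(\pi)+21H^3\alpha\le HU_i(\pi)+HA .
\]
Lemma~\ref{lem:fit} gives $V^\pi+6HU_i(\pi)\le V^{\pi^i}+y_i$ for every $\pi$. Hence $\gap(\pi^i)\le y_i$ and $6HU_i(\pi)\le\gap(\pi)+y_i$.

For a task of type (b) at stage $j\ge i$, it follows that
\[
\mathrm{err}(\pi)\le2HU_i(\pi)+HA\le\tfrac13\gap(\pi)+y_i .
\]
The greedy fitted value is therefore at least $V^*-y_i$ and at most $V^*-\frac23\gap(\bar\pi^j)+y_i$. So it lies within $y_i$ of $V^*$, and $\gap(\bar\pi^j)\le3y_i$. The fitted value of $\pi^j$ lies within $\frac13\gap(\pi^j)+y_i$ of $V^{\pi^j}$. Subtracting gives the bounds on $\hat g^j$.
\end{proof}

\begin{lemma}\label{lem:cov}
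Let stage $i$ be valid with $u_i>A$, and put $\kappa_i=2\sqrt{\alpha_i/A}$. Then $u_i/2\le\sum_h\tr\hat M_h^i\le\beta^i\le40u_i$, and
\begin{equation}\label{eq:cov}
\Sigma_h^{i+1}\preceq(1+\kappa_i)\Sigma_h^i+\frac1{\beta^i}\E^{\pi^i}\frac{\phi_h\phi_h^\top}{\max\{1,\|\phi_h\|^2_{(\Sigma_h^i)^{-1}}\}} .
\end{equation}
\end{lemma}
\begin{proof}
The exact values of the tasks (c) are the entries of $M_h=\E^{\pi^i}[\mathbf1\{h\le\tau_i\}v_h^i(v_h^i)^\top]$. These matrices are positive semidefinite, and $\sum_h\tr M_h=u_i$. Projection onto the cone cannot increase the distance to $M_h$, so Lemma~\ref{lem:fit} gives
\[
\sum_h\|\hat M_h^i-M_h\|_F^2\le\alpha_iu_i .
\]
As $u_i>A\ge21dH\alpha$, we obtain $|\sum_h\tr\hat M_h^i-u_i|\le\sqrt{dH\alpha u_i}\le u_i/2$. Next, $y_i\le11Hu_i$, so Lemma~\ref{lem:gap} gives $\hat g^i\le\frac{10}3y_i\le37Hu_i$. Together with $\gamma<u_i$, this proves the first claim.

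Finally, $\|\hat M_h^i-M_h\|_F/\beta^i\le2\sqrt{\alpha_i/u_i}\le\kappa_i$. Thus $\hat M_h^i/\beta^i\preceq M_h/\beta^i+\kappa_iI_d$, and \eqref{eq:update} gives \eqref{eq:cov}.
\end{proof}

\begin{lemma}\label{lem:context}
We have $\gap(\bar\pi^J)\le33HA$, and $(\gamma/\beta^j)\gap(\pi^j)\le35HA$ for all $j\in[J]$.
\end{lemma}
\begin{proof}
Gaps are at most $H$ and $\gamma\le\beta^j$, so we may assume $A\le1$. Then $\alpha\le1$. Let $j^*$ be the first stage with $u_j\le A$, or $J+1$ if there is none. By Cauchy--Schwarz, $\sum_i\kappa_i\le2\sqrt{J\alpha/A}\le1$, so $\prod_i(1+\kappa_i)\le3$.

\emph{Stages up to $j^*$ are valid.} We show by induction on $i\le\min\{j^*,J\}$ that every call at a stage $j\ge i$ satisfies
\begin{equation}\label{eq:ind}
\|\Delta\|_{\Sigma_h^i}^2\le\prod_{k<i}(1+\kappa_k)\cdot\Big(\lambda R^2+\sum_{k<i}\ell_k(\Delta)\Big).
\end{equation}
The case $i=1$ is clear. If \eqref{eq:ind} holds, then stage $i$ is valid and $\|\Delta\|^2_{\Sigma_h^i}\le\alpha\le1$. By Cauchy--Schwarz,
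\[
\frac{\ip{\phi_h,\Delta}^2}{\max\{1,\|\phi_h\|^2_{(\Sigma_h^i)^{-1}}\}}\le\min\{1,\ip{\phi_h,\Delta}^2\}.
\]
For $i<j^*$, \eqref{eq:cov} now gives $\|\Delta\|^2_{\Sigma_h^{i+1}}\le(1+\kappa_i)\|\Delta\|^2_{\Sigma_h^i}+\ell_i(\Delta)$. This completes the induction.

\emph{The stage $j^*$ exists.} Suppose $j^*=J+1$, so that Lemma~\ref{lem:cov} applies at every stage. Each stage then increases $\sum_h\log\det\Sigma_h^i$ by
\[
\sum_h\log\det\big(I_d+\hat M_h^i/\beta^i\big)\ge\log\Big(1+\sum_h\tr\hat M_h^i/\beta^i\Big)\ge\log\frac{81}{80}\ge\frac1{81}.
\]
On the other hand, \eqref{eq:cov} and $\beta^i\ge\gamma$ give $\Sigma_h^{J+1}\preceq3(\lambda+J/\gamma)I_d=\lambda(3+3R^2/\zeta)I_d$. Hence $J/81\le dH\log(3+3R^2/\zeta)$, which contradicts \eqref{eq:par}.

\emph{The gaps.} For $j<j^*$, Lemmas~\ref{lem:gap} and~\ref{lem:cov} give $(\gamma/\beta^j)\gap(\pi^j)\le(2\gamma/u_j)\cdot11Hu_j\le22HA$. For $j\ge j^*$, apply Lemma~\ref{lem:gap} with $i=j^*$, where $y_i\le11HA$. It gives $\gap(\bar\pi^J)\le33HA$ and $\gap(\pi^j)\le\frac32\hat g^j+33HA$. The claim follows because $\beta^j\ge\max\{\gamma,\hat g^j/H\}$ and $\gamma\le A$.
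\end{proof}

\begin{lemma}\label{lem:epoch}
The epoch uses $2HJm$ episodes. Its output has expected gap at most $CH\gamma$. Each of its episodes has expected gap at most that of $\pi^0$ plus $CH\gamma$.
\end{lemma}
\begin{proof}
Let $w\sim q$ be independent of the data. The inputs of each call are fixed before its batch is drawn, and $\rho^j$ plays $\pi^i$ with probability $\gamma/(J\beta^i)$. Definition~\ref{def:oracle} therefore gives $\E\sum_{i<j}\ell_i(\Delta)\le J\zeta/\gamma$. Hence $\E\alpha(\Delta)\le6J\zeta/\gamma$. There are at most $4d^2H^2J$ calls, so
\[
\E A\le\gamma+504\,d^2H^3J^3\zeta/\gamma=505\gamma .
\]
Now take expectations in Lemma~\ref{lem:context}. The context of an episode is independent of the mixture used in it, so the bound for an independent $w$ applies to each episode.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

Let $\iota=\log(2dBN)$, and index the parameters by the epoch. If the last epoch is incomplete, complete it for the purpose of the analysis. Since $\zeta_n\ge1/n$, we have $dH\le J_n\le CdH\iota$ for $n\le N$. The first epoch contributes at most $CdH^3\iota$ to the regret.

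A later epoch $n$ begins within $N$ episodes only if epoch $n/2$ has ended, which forces $n\le N/(dH^2)$. For $n\le N$ we have $\cI(n^{-1/2})\le\sqrt{N/n}\,\cI(N^{-1/2})$. Proposition~\ref{prop:reg} then gives
\[
\gamma_n+\gamma_{n/2}\le Cd(dH^2\iota)^{3/2}\,\iota\sqrt{N/n}\;\cI(N^{-1/2}).
\]
By Lemma~\ref{lem:epoch}, the expected regret of epoch $n$ is at most
\[
6HJ_nn\cdot CH(\gamma_n+\gamma_{n/2})\le Cd^{7/2}H^6\iota^{7/2}\sqrt{nN}\;\cI(N^{-1/2}).
\]
Summing over powers of two $n\le N/(dH^2)$ gives at most $Cd^3H^5\iota^4N\,\cI(N^{-1/2})$. This also absorbs the first epoch, because $N\cI(N^{-1/2})\ge1$. The two special cases follow from $\cI(\delta)\le C\delta\sqrt{D\log(2+L/\delta)}$ and $\cI(\delta)\le\delta+\frac2{2-p}L^{p/2}\delta^{1-p/2}$, respectively. \qed

\section{Proofs of Theorems~\ref{thm:low} and~\ref{thm:common}}\label{app:low}

\subsection{Proof of Theorem~\ref{thm:low}}

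We may assume $p\le2$. Indeed, $\cE(u)=0$ for $u\ge B$, so a bound $(L/u)^2$ with $L\ge B$ implies the bound $(L/u)^p$ for every $p>2$.

Let $\ell$ be the least integer with $M:=2^\ell-1\ge N^{p/2}$, so that $M\le3N^{p/2}$. Let $\kappa=\varepsilon_N/8$, so that $N\kappa^2=N^{p/2}/64\le M/64$. We use the instances of Section~\ref{sec:hard}.

\emph{Linear structure.} Let $e_1,e_2$ be the first two basis vectors of $\R^d$. At step one take $\eta_1=0$ and
\[
\phi_1(s,a)=\frac{e_1+(-1)^ae_2}{\sqrt2},\qquad\mu_1(x,w)=\sqrt2\,2^{-\ell}\big(e_1+\kappa\sigma_w(-1)^{x\cdot w}e_2\big).
\]
In version (i), take $d=2$, $\phi_2=(1,(-1)^{x\cdot w})/\sqrt2$ and $\eta_2=(1,1)/\sqrt2$. In version (ii), take $d=(\ell+1)^2+1$, $\bar x=(x,-2a)$, $\bar w=(w,1)$ and
\[
\phi_2(x,a)=\frac1{\sqrt2}\Big(1,\frac{\bar x\otimes\bar x}{5\ell^2}\Big),\qquad\eta_2(w)=\sqrt2\Big(1,-\frac54\,\bar w\otimes\bar w\Big).
\]
This representation is common. In both versions $\|\phi_2\|\le1$, $\|\eta_2\|\le2\sqrt d$, and the terminal state has weight $\mu_2=\sqrt2e_1$.

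\emph{The class.} For $|g|\le1$, let $\hat g(w)=2^{-\ell}\sum_xg(x)(-1)^{x\cdot w}$. Then
\[
\sum_xg(x)\mu_1(x,w)=\sqrt2\big(\hat g(0)e_1+\kappa\sigma_w\hat g(w)e_2\big),\qquad\sum_w\hat g(w)^2\le1 .
\]
So for every $\sigma$, Assumption~\ref{ass} holds with $B=4\sqrt d$ and
\[
\Theta=\Big\{w\mapsto c\eta_2(w)+\sqrt2\,te_1+\sqrt2\,\kappa z_we_2:\ |c|,|t|\le1,\ \textstyle\sum_wz_w^2\le1\Big\}.
\]

\emph{Its entropy.} In any $L^2(Q)$, the functions $w\mapsto\kappa z_w$ form a set of Gaussian width at most $\kappa$. By Sudakov's inequality its entropy is at most $C\kappa^2/u^2$. Put $\delta=N^{-1/2}$. For $u\ge\delta$, this bound is at most $CN^{p/2}(\delta/u)^2\le Cu^{-p}$. For $u<\delta$, refine a $\delta$-cover by the volume bound in dimension $M$. The entropy is then at most
\[
CN^{p/2}+M\log(3\delta/u)\le C_pN^{p/2}(\delta/u)^p=C_pu^{-p}.
\]
The parameters $c$ and $t$ add at most $2\log(1+C\sqrt d/u)$ for $u<B$. Hence $\cE(u)\le(C_p\sqrt d/u)^p$ after adjusting $C_p$.

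\emph{The gap.} Under \eqref{eq:hard}, the probability that $x\cdot w$ is even equals $(1+\kappa\sigma_w(-1)^a)/2$. The best second reward is $1$ when $x\cdot w$ is even. When it is odd, the best reward is $0$ in version (i) and $1-1/(4\ell^2)$ in version (ii). A first action with $(-1)^a\ne\sigma_w$ therefore costs at least $\kappa$ or $\kappa/(4\ell^2)$, respectively.

Fix $w$, and let $\sigma,\sigma'$ differ only at $w$. The laws of at most $N$ episodes under $\sigma$ and $\sigma'$ have KL divergence at most
\[
\frac NM\,\kappa\log\frac{1+\kappa}{1-\kappa}\le\frac{3N\kappa^2}M\le\frac3{64}.
\]
By Pinsker's inequality their total variation distance is below $1/2$. For uniform $\sigma$, the first action in any of the first $N+1$ episodes thus has the wrong parity with probability at least $1/4$. Averaging over $\sigma$ gives the bounds $\kappa/4$ and $\kappa/(16\ell^2)\ge\kappa/(16d)$. \qed

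\subsection{Proof of Theorem~\ref{thm:common}}

Run one epoch with $R=2B$ and $\zeta=(\epsilon/(dHB))^{C}$. For $C$ large enough, Lemma~\ref{lem:epoch} bounds the expected gap of the output by $\epsilon$. It remains to build an oracle for the calls that this epoch makes.

Let $\mathcal C$ be a $(\sqrt\zeta/2)$-net inside the ball of radius $B$ in $\R^d$, of size at most $(1+4B/\sqrt\zeta)^d$. To compute $\hat\theta(w)$, put $g=G(\cdot,w)$ and fit the labels $cr_k+g(s_k')$ by least squares over $\Theta$. Evaluate the fit at $w$ and round it to $\mathcal C$.

The features do not depend on $w$. Hence in every call, the function $G(\cdot,w)$ is determined by the values at $w$ of the earlier oracle outputs. As $w$ varies, there are at most $M=|\mathcal C|^{4d^2H^2J}$ such functions, and they are fixed before the batch is drawn.

By Assumption~\ref{ass}, each of these $M$ regressions is well specified. By Lemma~\ref{lem:ls}, each has expected squared error at most $\zeta/(4M)$ when $m=\lceil(2BLM/\zeta)^{C(1+p)}\rceil$. Before rounding, the squared prediction error of $\hat\theta$ at any point is at most the sum of the $M$ squared errors at that point. After rounding, the expected squared error is therefore at most $2(\zeta/4)+2(\zeta/4)=\zeta$. Finally $\log M\le Cd^4H^3\log^2(dHB/\epsilon)$, which gives the stated bound on $2HJm$. \qed

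\section{Regression Guarantee}\label{app:reg}

\subsection{Proof of Proposition~\ref{prop:list}}

Let $X$ be the ambient space and $\xi$ a standard Gaussian vector in $X$. Write $\omega$ for Gaussian width and $\cI=\cI(\delta)$, and recall that $\delta\sqrt D\le\cI$. Facts (G1)--(G5) are stated in Lemma~\ref{lem:gauss}. The zonoid $Z$ of a family $(m_s)$ satisfies
\begin{equation}\label{eq:width}
\omega(Z)=\E\sum_s|\ip{m_s,\xi}|=\sqrt{2/\pi}\sum_s\|m_s\| .
\end{equation}
We first show how to capture a constant fraction of this mass.

\begin{lemma}\label{lem:step}
There are an absolute constant $C_0$ and a list of at most $\exp(CD\log(2D))$ subspaces of dimension at most $CD$ with the following property. If the zonoid $Z$ of $(m_s)$ lies in $F$ and $\Phi:=\sum_s\|m_s\|\ge C_0\cI$, then some $U$ in the list satisfies $\sum_s\dist(m_s,U)\le\sqrt{1-96^{-2}}\,\Phi$.
\end{lemma}
\begin{proof}
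\emph{Step 1: a smooth parametrization.} Let $\cN$ be a $\delta$-net of $F$ of size at most $e^{\cE(\delta)}$. For $f\in F$ let $f^\circ$ be a nearest point of $\cN$, and put $F'=\{f-f^\circ:f\in F\}$. This set lies in the ball of radius $\delta$ and has entropy at most $2\cE(u)$ for $u\le\delta$. So $\omega(F')\le C\cI$ by (G1).

By (G4) and Markov's inequality, there are $k=\lceil CD\rceil$ and a linear map $\Pi:X\to\R^k$ such that
\[
\tfrac12\|x-x'\|\le\|\Pi x-\Pi x'\|\le2\|x-x'\|\quad(x,x'\in\cN),\qquad\sup_{x\in F'}\|\Pi x\|\le\rho:=C\cI/\sqrt k .
\]
By (G5) there is a $2$-Lipschitz map $\Psi_0:\R^k\to X$ with $\Psi_0(\Pi x)=x$ for $x\in\cN$. Let $\Psi$ be its convolution with the Gaussian $N(0,\sigma^2I_k)$, where $\sigma=\rho/\sqrt k$. Then $\Psi$ is smooth and $2$-Lipschitz, and $\|\Psi-\Psi_0\|\le2\rho$ everywhere. Its Jacobian $\Psi'$ satisfies
\begin{equation}\label{eq:jac}
\|\Psi'(z)-\Psi'(z')\|_{\rm op}\le2\|z-z'\|/\sigma .
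\end{equation}
This holds because $\|\Psi_0'\|_{\rm op}\le2$ almost everywhere, and the two shifted Gaussian densities are at $L^1$ distance at most $\|z-z'\|/\sigma$.

Let $\mathcal Z$ be a $(\sigma/96)$-net of the union of the balls of radius $\rho$ around the points of $\Pi\cN$. We can take $|\mathcal Z|\le e^D(1+192\sqrt k)^k$. \emph{The list consists of the ranges of $\Psi'(z)$ for $z\in\mathcal Z$.} It does not depend on $Z$.

\emph{Step 2: $\Pi$ stretches few generators.} Let $Z^\circ=\{f^\circ:f\in Z\}$. By (G2),
\[
\omega(\Pi Z)\le\omega(\Pi Z^\circ)+\rho\sqrt k\le2\omega(Z^\circ)+\rho\sqrt k\le2\omega(Z)+2\omega(F')+\rho\sqrt k .
\]
By \eqref{eq:width}, this gives $\sum_s\|\Pi m_s\|\le2\Phi+C\cI\le3\Phi$ for $C_0$ large. Let $S_0$ be the set of $s$ with $m_s\ne0$ and $\|\Pi m_s\|\le6\|m_s\|$. Then $\sum_{s\in S_0}\|m_s\|\ge\Phi/2$.

\emph{Step 3: a random point of $Z$.} Put $\xi_s=\ip{m_s,\xi}/\|m_s\|$ and
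\[
f(\xi)=\sum_{s\in S_0}\sin(\xi_s)\,m_s\in Z .
\]
Since $\E[\xi_s\sin\xi_s]=e^{-1/2}$, we have $\E\ip{f(\xi),\xi}\ge0.3\,\Phi$.

We now replace $f$ by $\Psi(\Pi f)$. For $x\in\cN$, let $T_x=\{x-\Psi(z):\|z-\Pi x\|\le\rho\}$. This set lies in the ball of radius $4\rho$, and $\omega(T_x)\le2\rho\sqrt k$ by (G2). By (G3), $\omega(\bigcup_xT_x)\le2\rho\sqrt k+4\rho\sqrt{2D}\le C\cI$. For every $f\in F$, the vector $f-\Psi(\Pi f)$ lies in $F'+\bigcup_xT_x$. Hence, for $C_0$ large,
\[
\E\ip{\Psi(\Pi f(\xi)),\xi}\ge0.3\,\Phi-C\cI\ge\Phi/4 .
\]

\emph{Step 4: integration by parts.} The map $\xi\mapsto\Psi(\Pi f(\xi))$ is $C^1$ with bounded derivative. By Gaussian integration by parts, the left side above is the expected trace of its Jacobian:
\[
\E\sum_{s\in S_0}\cos(\xi_s)\frac{\ip{m_s,\Psi'(\Pi f(\xi))\Pi m_s}}{\|m_s\|}\ge\frac\Phi4 .
\]
So some $z\in\Pi Z$ satisfies $\sum_{s\in S_0}|\ip{m_s,\Psi'(z)\Pi m_s}|/\|m_s\|\ge\Phi/4$. Choose $z'\in\mathcal Z$ within $\sigma/96$ of $z$. By \eqref{eq:jac}, replacing $z$ by $z'$ changes the term of index $s$ by at most $\|m_s\|/8$. The sum thus remains at least $\Phi/8$.

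Let $U$ be the range of $\Psi'(z')$, with orthogonal projection $P_U$. Each term of the new sum is at most $12\|P_Um_s\|$, so $\sum_s\|P_Um_s\|\ge\Phi/96$. The triangle inequality in $\R^2$ gives
\[
\Big(\sum_s\|P_Um_s\|\Big)^2+\Big(\sum_s\dist(m_s,U)\Big)^2\le\Phi^2,
\]
and the lemma follows.
\end{proof}

To prove Proposition~\ref{prop:list}, start with the list containing only $\{0\}$. In each round, replace every $U$ in the list by all the subspaces $U+U'$, where $U'$ ranges over the list of Lemma~\ref{lem:step} for the set $P_{U^\perp}F$. That set obeys the same entropy bound as $F$, and it contains the zonoid of $(P_{U^\perp}m_s)$. Moreover $\dist(m_s,U+U')\le\dist(P_{U^\perp}m_s,U')$.

The quantity $\sum_s\dist(m_s,U)$ never increases along a branch. While it is at least $C_0\cI$, some choice of $U'$ multiplies it by at most $\sqrt{1-96^{-2}}$. After $Ct$ rounds, the list has the stated length, dimension and accuracy. \qed

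\subsection{Proof of Proposition~\ref{prop:reg}}

All labels lie in $[-2,2]$. Comparison with $\theta=0$ gives $\lambda_0\|\theta_{U,i}\|_Q^2\le4n$, so $\|\hat\theta(w)\|^2\le12n^2/\lambda_0$. Since $\|\theta_h^{c,G}(w)\|\le B$, the bound $R_n$ follows.

Write $\cI=\cI(n^{-1/2})$ and $\iota=\log(2dBn)$. The error bound is trivial if $\cI\ge1$. Otherwise $D\le n\cI^2\le n$, and for every $Q$, both $\log|\cL|$ and the dimensions in $\cL$ are at most $\Lambda:=C\iota^2n\cI^2$.

We may regard the fresh episode as episode $3n$, so that all $3n$ episodes are i.i.d. In $L^2(Q;\R^d)$, let $m_s=\mu_h(s,\cdot)$ for $s\in\cS$, and add one generator $m_\dagger=\eta_h$. Their zonoid lies in $\Theta$, so $\sum_s|\ip{m_s,e}_Q|\le B$ for every unit vector $e$. Summing over an orthonormal basis gives $\sum_s\|m_s\|_Q\le3dBn$. By Proposition~\ref{prop:list} and the choice of $t$, there is $U^*\in\cL$, depending on the data only through $Q$, with
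\begin{equation}\label{eq:ustar}
\sum_s\dist(m_s,U^*)\le C\cI .
\end{equation}
Put $f_i=\ip{\phi_i,\theta_h^{c,G}(w_i)}\in[-2,2]$, and $D_{U,i}=(\hat f_{U,i}-f_i)^2$ for $i>n$. If $e$ is the corresponding error before clipping, then $\min\{1,e^2\}\le D_{U,i}\le25\min\{1,e^2\}$. It suffices to prove $\E D_{\hat U,3n}\le C\Lambda/n$.

\emph{Step 1: the subspace $U^*$ predicts well.} Condition on the contexts and the step-$h$ state-action pairs of all episodes. Define $T:L^2(Q;\R^d)\to\R^{n+1}$ by $(T\theta)_k=\ip{\phi_k,\theta(w_k)}$, so that $\|T\theta\|\le\sqrt{3n}\,\|\theta\|_Q$. Let $T_*$ be its restriction to $U^*$, and let
\[
\Gamma=T_*(T_*^\top T_*+\lambda_0I)^{-1}T_*^\top
\]
be the ridge smoother on the first $n+1$ episodes. It is symmetric, has eigenvalues in $[0,1)$, and has rank at most $\Lambda$.

For $i,k\le n+1$, put $y_k^i=cr_k+G(s_k',w_i)$. The vector $y^i$ has conditional mean
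\[
\bar y^i=\sum_sg_i(s)\,Tm_s,\qquad g_i(s)=G(s,w_i),\quad g_i(\dagger)=c,
\]
and $\bar y_i^i=f_i$. Fit the labels $y^i$ by ridge regression over $U^*$ with episode $i$ left out. Let $e_i$ be the resulting prediction at episode $i$ minus $f_i$. Adding episode $i$ back, with its own prediction as its label, does not change the fit. Therefore
\begin{equation}\label{eq:loo}
(1-\Gamma_{ii})e_i=\sum_{k\ne i}\Gamma_{ik}(y_k^i-\bar y_k^i)-\big((I-\Gamma)\bar y^i\big)_i .
\end{equation}
The first term is a sum of independent centered variables. Its variances, summed over $i$, are at most $4\|\Gamma\|_F^2\le4\Lambda$.

The second term has absolute value at most $\sum_s|((I-\Gamma)Tm_s)_i|$, whatever $g_i$ is. Its Euclidean norm over $i$ is thus at most $\sum_s\|(I-\Gamma)Tm_s\|$. The vector $(I-\Gamma)Tm_s$ is the residual of ridge regression with labels $Tm_s$. Comparing with the candidate $P_{U^*}m_s$ and using \eqref{eq:ustar}, we obtain
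\[
\sum_s\|(I-\Gamma)Tm_s\|\le\sum_s\Big(\sqrt{3n}\,\dist(m_s,U^*)+\sqrt{\lambda_0}\,\|m_s\|_Q\Big)\le C\sqrt n\,\cI+1 .
\]
At most $2\Lambda$ indices have $\Gamma_{ii}>1/2$. Applying \eqref{eq:loo} to the others gives $\sum_{i\le n+1}\E\min\{1,e_i^2\}\le C\Lambda$. Permuting the episodes leaves $Q$ and $U^*$ unchanged. Hence, after removing the conditioning,
\begin{equation}\label{eq:s1}
\E D_{U^*,i}\le C\Lambda/n\qquad(n<i\le2n).
\end{equation}

\emph{Step 2: validation.} Condition in addition on the first $n$ episodes. The numbers $\hat f_{U,i}$ are now fixed. For $n<i\le2n$, the variables $\nu_i=cr_i+G(s_i',w_i)-f_i$ are independent and centered, and each lies in an interval of length $4$. By Hoeffding's lemma,
\[
Y_U=\sum_{i=n+1}^{2n}\Big(2\nu_i(\hat f_{U,i}-f_i)-\tfrac12D_{U,i}\Big)
\]
satisfies $\E e^{Y_U/16}\le1$. So $\E\max_UY_U\le16\Lambda$. The validation loss of $\hat U$ is at most that of $U^*$. Expanding this inequality and taking expectations gives
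\begin{equation}\label{eq:s2}
\tfrac12\E\sum_{i=n+1}^{2n}D_{\hat U,i}\le\E\sum_{i=n+1}^{2n}D_{U^*,i}+16\Lambda .
\end{equation}

\emph{Step 3: the fresh episode.} Swapping episodes $n+i$ and $2n+i$ preserves the law of the data and the list $\cL$, and it swaps $D_{U,n+i}$ with $D_{U,2n+i}$. With independent uniform signs $\varsigma_i$, it follows that $\max_U\sum_{i\le n}(D_{U,2n+i}-3D_{U,n+i})$ has the same law as $\max_UY_U'$, where
\[
Y_U'=\sum_{i=1}^n\Big(2\varsigma_i(D_{U,2n+i}-D_{U,n+i})-(D_{U,2n+i}+D_{U,n+i})\Big).
\]
Since $0\le D_{U,i}\le25$, we have $\E_\varsigma e^{Y_U'/50}\le1$. Hence
\[
\E\sum_{i=2n+1}^{3n}D_{\hat U,i}\le3\,\E\sum_{i=n+1}^{2n}D_{\hat U,i}+50\Lambda\le C\Lambda,
\]
by \eqref{eq:s1} and \eqref{eq:s2}. The choice $\hat U$ is invariant under permutations of the last $n$ episodes, so the $n$ terms on the left have equal expectations. Thus $\E D_{\hat U,3n}\le C\Lambda/n$. \qed

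\section{Auxiliary Lemmas}

For a bounded set $T$ in a Euclidean space, let $\omega(T)=\E\sup_{x\in T}\ip{x,\xi}$, where $\xi$ is standard Gaussian. Let $\mathsf N(T,u)$ be its covering number. Items (G1)--(G4) below are standard; see \cite[Chapters 5, 7, 8]{versh} and \cite[Chapters 2, 5]{blm}. Item (G5) is \cite[2.10.43]{federer}.

\begin{lemma}\label{lem:gauss}
Let $T,T_1,\dots,T_M$ lie in the centered ball of radius $\rho$.
\begin{itemize}
\item[(G1)] (Sudakov, Dudley.) For all $u>0$, $u\sqrt{\log\mathsf N(T,u)}\le C\omega(T)$. Also $\omega(T)\le C\int_0^\rho\sqrt{\log\mathsf N(T,u)}\,du$.
\item[(G2)] (Sudakov--Fernique.) If $\Psi$ is an $L$-Lipschitz map from $T$ to a Euclidean space, then $\omega(\Psi(T))\le L\,\omega(T)$.
\item[(G3)] (Gaussian concentration.) $\omega(\bigcup_iT_i)\le\max_i\omega(T_i)+\rho\sqrt{2\log M}$.
\item[(G4)] (Chevet, Johnson--Lindenstrauss.) Let $\Pi$ have $k$ rows and independent $N(0,1/k)$ entries. Then $\E\sup_{x\in T}\|\Pi x\|\le C(\rho+\omega(T)/\sqrt k)$. If $\cN$ is finite and $k\ge C(1+\log|\cN|)$, then with probability at least $3/4$ the map $\Pi$ preserves all distances in $\cN$ up to a factor $2$.
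\item[(G5)] (Kirszbraun.) An $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space.
\end{itemize}
\end{lemma}

The last lemma collects two standard bounds for least squares. The first follows from symmetrization and a one-step discretization, and the second from Bernstein's inequality; see \cite{vdv,blm}.

\begin{lemma}\label{lem:ls}
Consider $m$ i.i.d.\ samples with labels in $[-2,2]$, whose regression function $f^*$ lies in a class $\mathcal F$. Let $\hat f$ minimize the average squared loss over $\mathcal F$ to within $1/m$. If $\mathcal F$ is bounded by $B\ge1$ and has empirical $L^2$ entropy at most $\cE(u)$, then for every $u>0$,
\[
\E(\hat f-f^*)^2\le CB^2\Big(u+\sqrt{(1+\cE(u))/m}\Big).
\]
If $\mathcal F$ is finite and bounded by $2$, then $\E(\hat f-f^*)^2\le C\log(2|\mathcal F|)/m$.
\end{lemma}

\end{document}
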